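\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\title{Full Stability for Feature Attributions\\ from Local Robustness to Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation is stable if its prediction survives the addition of any set of further features.
Existing model-agnostic certificates cover only a few added or removed features, or hold only for most perturbations.
We characterize the classifiers that have concise stable explanations, up to a polynomial and one logarithmic factor.
Suppose that an input with \(n\) features, and each of its maskings, has an explanation of size \(k\) that withstands the removal of \(2k\) other features.
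We prove that they all have fully stable explanations of size \(O(k^5\log n)\).
The same holds if the classifier tolerates multiplicative smoothing at drop rate \(1/(2k)\), or if no masking has more than \(k\) disjoint counterfactual deletions.
Each condition is also necessary up to a constant factor in \(k\), and each forces the classifier to be a rule list with short rules.
The factor \(\log n\) cannot be removed.
In the language of Boolean functions, this is a one-sided form of Nisan's theorem that block sensitivity bounds certificate complexity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Feature attribution methods such as LIME~\cite{lime} and SHAP~\cite{shap} are often used to pick out a few features as the reason for a prediction.
Such a reason is of little use if revealing more of the same input overturns it.
Xue, Alur, and Wong~\cite{mus} therefore call a selection of features \emph{stable} if every masking of the input that keeps the selection receives the same class.

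For a selection of \(k\) out of \(n\) features, stability consists of \(2^{n-k}\) constraints, and work so far has relaxed it.
Multiplicative Smoothing (MuS)~\cite{mus} keeps each feature with probability \(\lambda\) and certifies that up to \(r\) features can be added to the selection or removed from the input.
Its radius \(r\) is at most \(1/(2\lambda)\), whereas the two relaxations are known to give stability only at radius about \((n-k)/2\).
Soft stability~\cite{soft} reaches larger radii by allowing some perturbations to fail.
The original question remains: \emph{which classifiers have explanations that are both concise and stable?}

This paper answers that question for arbitrary multiclass classifiers.
One might expect stability to be much stronger than robustness to a little masking, and at a single input it is.
We show that the gap nearly disappears once both properties are required at every masking of the input.
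Our contributions are the following.

\begin{itemize}
\item We prove that five quantities are polynomially equivalent up to one factor of \(\log n\): the size of stable explanations, the number of disjoint counterfactual deletions, the inverse of the tolerated MuS drop rate, the mass of sound real-valued attributions, and the width of a rule list for the classifier (Theorem~\ref{thm:main}).
The closest earlier bound~\cite{klmy} loses a factor that can be linear in \(n\).

\item We show that the relaxations of~\cite{mus}, imposed at every masking, yield full stability at radii that do not depend on \(n\) (Theorem~\ref{thm:dec} and Proposition~\ref{prop:inc}).
Even decremental radius one gives stable explanations of size \(2^{O(k)}\log n\).

\item We bound what stability costs in explanation size, accuracy, and computation (Section~\ref{sec:costs}).
In particular, on finite feature domains and for every data distribution, the best accuracy attainable with concise stable explanations is that of rule lists with short rules, up to a change in the size parameter.
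\end{itemize}

These results are structural.
We do not claim that current networks meet the hypotheses with small \(k\), and the constants are too large to give numerical certificates at the input sizes of~\cite{mus}.

\section{Overview}
\label{sec:overview}

Section~\ref{sec:models} describes a classifier by its behavior under masking.
Section~\ref{sec:properties} recalls stability and defines the quantities that we compare with it.
Section~\ref{sec:preview} previews the main result.
All logarithms are in base \(2\).

\subsection{Masking Models}
\label{sec:models}

Let \(f:\mathbb{R}^n\to[0,1]^m\) be a classifier.
The class of \(f(x)\) is the index of its largest coordinate, with ties broken by a fixed rule.
A feature is masked by setting it to zero.

\begin{definition}
A masking model \((\Delta,F)\) on a set \(U\) of \(N\) features consists of a nonempty family \(\Delta\subseteq 2^U\) that is closed under taking subsets, and a map \(F\) from \(\Delta\) to a set of classes.
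\end{definition}

There are two main examples.
In the \emph{local model} of \(f\) at an input \(x\), we take \(U=[n]\) and \(\Delta=2^{[n]}\), and \(F(S)\) is the class of \(f(x\odot\mathbf{1}_S)\).
Here \(N=n\), and the features may be real numbers, tokens, or image patches.

The \emph{global model} treats all inputs at once when each feature has \(q\) possible nonzero values.
Here \(U\) consists of the \(N=nq\) pairs (position, nonzero value).
An input \(x\) is identified with the set \(\{(i,x_i):x_i\neq 0\}\), the family \(\Delta\) consists of all such sets, and \(F\) gives the class of \(f(x)\).

\subsection{Stability Properties and Their Obstructions}
\label{sec:properties}

The following are the notions of~\cite{mus}, written for sets.

\begin{definition}
An explanation of \(S\in\Delta\) is a subset \(K\subseteq S\).
It is consistent if \(F(K)=F(S)\).
It is stable at \(S\) if \(F(T)=F(K)\) whenever \(K\subseteq T\subseteq S\).
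It is incrementally stable with radius \(r\) if this holds for those \(T\) with \(|T\setminus K|\le r\), and decrementally stable with radius \(r\) if it holds for those \(T\) with \(|S\setminus T|\le r\).
\end{definition}

A \emph{block} at \(S\) is a counterfactual deletion, that is, a set \(B\subseteq S\) with \(F(S\setminus B)\neq F(S)\).
An explanation is stable at \(S\) exactly when it meets every block at \(S\).
Many disjoint blocks are thus an evident obstruction to a concise stable explanation.

\begin{definition}
\label{def:params}
For a masking model with \(F\) nonconstant, define the following.
\begin{itemize}
\item \(s\) is the largest number of one-element blocks at any \(S\in\Delta\).

\item \(b\) is the largest number of pairwise disjoint blocks at any \(S\in\Delta\).

\item \(F\) tolerates drop rate \(p\) if \(\Pr[F(S\setminus R)\neq F(S)]<1/2\) for every \(S\in\Delta\) and every random \(R\subseteq S\) that contains each element of \(S\) with probability \(p\).
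We set \(\mu=1/(2p^\star)\), where \(p^\star\) is the supremum of the tolerated rates in \([0,1/2]\).

\item Scores \(w\in\mathbb{R}_{\ge0}^S\) are sound at \(S\) if every block at \(S\) has total score at least \(1\).
We let \(a\) be the least number such that every \(S\in\Delta\) has sound scores of total mass at most \(a\).

\item \(C\) is the least number such that every \(S\in\Delta\) has a stable explanation of size at most \(C\).
\end{itemize}
\end{definition}

The noise \(R\) may have any dependence between coordinates, exactly as in MuS.
If \(F\) tolerates \(p\), then applying MuS to the hard predictions of \(F\), with \(\lambda=1-p\) and any admissible distribution, changes no prediction.
Sound scores are a real-valued attribution with a guarantee: deleting features of total score below \(1\) never changes the class.

We compare these notions with a family of models that are stable by design.

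\begin{definition}
A rule list is a sequence \((K_1,y_1),\dots,(K_L,y_L)\) with \(K_j\subseteq U\) and \(K_L=\emptyset\).
On input \(S\), it returns the class \(y_j\) for the first \(j\) with \(K_j\subseteq S\).
Its width is \(\max_j|K_j|\).
We let \(W\) be the least width of a rule list that computes \(F\) on \(\Delta\).
\end{definition}

The first rule that fires on \(S\) is a stable explanation of \(S\), since masking cannot make an earlier rule fire.
The list may be long and need not be stored.
Any model that scores each set of at most \(W\) visible features, and predicts from the highest-scoring set alone, is such a list.

\subsection{Local Robustness Entails Full Stability}
\label{sec:preview}

\begin{remark}[Sketch of main result]
Fix \(f\) and \(x\).
Suppose that one of the following holds at \(x\) and at all of its maskings:
\begin{enumerate}
\item there are at most \(k\) disjoint blocks;
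\item the prediction tolerates drop rate \(1/(2k)\);
\item there are sound scores of mass at most \(k\);
\item some explanation of size at most \(k\) is decrementally stable with radius \(2k\).
\end{enumerate}
Then \(x\) and all of its maskings have stable explanations of size \(O(k^5\log n)\), and a single rule list supplies them all.
\end{remark}

The hypothesis on the maskings is needed.
For \(F(S)=\mathbb{I}[|S|>n/2]\), the full input has at most two disjoint blocks and has sound scores of mass \(2\), yet its stable explanations have more than \(n/2\) features (compare~\cite[Example 2.17]{klmy}).
The fragility of this classifier is visible only near \(|S|=n/2\).
Our theorem says that whenever a concise stable explanation is missing, some masking is fragile in this way.

\section{Characterizing Full Stability}
\label{sec:main}

Section~\ref{sec:technical} presents the two tools behind the proof.
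Section~\ref{sec:characterization} states the characterization, and Section~\ref{sec:relaxed} applies it to relaxed stability.
The theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Technical Overview}
\label{sec:technical}

The union of a maximal family of disjoint blocks meets every block, so it is stable.
Nisan~\cite{nisan} bounds ordinary certificate complexity in this way, using the fact that a minimal block is no larger than the sensitivity.
That fact relies on sensitivity to \emph{adding} features, which we do not control.
The classifier \(F(S)=\mathbb{I}[S\neq\emptyset]\) has \(s=b=1\), but the only block at \(S\) is all of \(S\).

Our first tool makes blocks small by moving to a different input.
It shrinks them all at once.

\begin{proposition}[Thinning]
\label{prop:thin}
Let \(V\subseteq S\in\Delta\) and \(D_1,\dots,D_t\subseteq U\).
There is a set \(S'\) with \(S\setminus V\subseteq S'\subseteq S\) such that
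\[
|S'\cap V|\le st,
\qquad
F(S'\setminus D_j)=F(S\setminus D_j)\quad\text{for all } j.
\]
In particular, let \(B_1,\dots,B_r\) be disjoint blocks at \(S\).
By deleting only elements of these blocks, one obtains a set \(S'\) of the same class at which the sets \(B_j\cap S'\) are blocks of total size at most \(s(r+1)\).
\end{proposition}

\begin{proof}
Among the sets between \(S\setminus V\) and \(S\) that satisfy the \(t\) equalities, let \(S'\) be minimal.
Deleting any \(i\in S'\cap V\) breaks an equality, so \(\{i\}\) is a block at some \(S'\setminus D_j\).
Each \(j\) accounts for at most \(s\) such elements.
For the second claim, take \(V=\bigcup_jB_j\) and the \(r+1\) sets \(\emptyset,B_1,\dots,B_r\).
\end{proof}

Define the \emph{rank} of a class as the largest number of disjoint blocks at an input of that class.
Thinning an input that attains the rank gives another such input, now with a small stable explanation.
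This says nothing yet about the input that we wanted to explain.
The second tool uses these small explanations to make progress.

\begin{theorem}[Elimination]
\label{thm:elim}
For every masking model and integer \(c\ge1\), there is \(K\in\Delta\) with \(|K|\le5c^2\log(N+1)\) and the following property.
All sets in \(\Delta\) that contain \(K\) and have a stable explanation of size at most \(c\) belong to the same class.
\end{theorem}

The proof adapts the halving argument of Yannakakis~\cite{yannakakis}.
To combine the tools, take \(c=s(b+1)\) and declare the features in \(K\) permanently visible.
Every class that keeps its rank has, by thinning, an input above \(K\) with a stable explanation of size at most \(c\).
So at most one class keeps its rank.
After \(2b+1\) repetitions only one class is left, and the accumulated features are stable at every input that contains them.

\subsection{The Characterization Theorem}
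\label{sec:characterization}

\begin{theorem}[Characterization]
\label{thm:main}
Every masking model with \(F\) nonconstant satisfies
\[
s\le b\le\mu\le a\le C\le W\le 60\,s^2b^3\log(N+1).
\]
In particular, \(C\le W\le 60\,b^5\log(N+1)\).
\end{theorem}

The content lies in the last inequality.
It assumes nothing about the architecture, needs no monotonicity, and does not depend on the number of classes.
The explanations are stable for the given classifier, which is not modified.

\subsection{From Relaxed Stability to Stability}
\label{sec:relaxed}

A decrementally stable explanation constrains only the small blocks.
Thinning shows that this is enough.

\begin{theorem}[Decremental stability]
\label{thm:dec}
Let \(k,r\ge1\) be integers.
Suppose that every \(S\in\Delta\) has an explanation of size at most \(k\) that is decrementally stable with radius \(r\).
Then every \(S\in\Delta\) has a stable explanation of size at most
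\[
480\log(N+1)\cdot
\begin{cases}
k^5 & \text{if } r\ge2k,\\
k^8 & \text{if } r\ge k,\\
k^5\,2^{9k} & \text{if } r\ge1.
\end{cases}
\]
\end{theorem}

The stable explanations may differ from the given ones, and sometimes must be larger (Theorem~\ref{thm:lower}).
Incremental stability is simpler to analyze and has a sharp threshold.

\begin{proposition}[Incremental stability]
\label{prop:inc}
Let \(k\ge1\).
Suppose that every \(S\in\Delta\) has a consistent explanation of size at most \(k\) that is incrementally stable with radius \(k\).
Then all such explanations are stable.
With radius \(k-1\) in place of \(k\), there are models on \(n\ge 2k\) features that satisfy the hypothesis and have \(C\ge n-2k\).
\end{proposition}

\begin{proof}
Let \(K\) be such an explanation of \(S\), let \(K\subseteq T\subseteq S\), and let \(K'\) be such an explanation of \(T\).
The set \(K\cup K'\subseteq T\) adds at most \(k\) features to each of \(K\) and \(K'\).
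Hence \(F(K)=F(K\cup K')=F(K')=F(T)\).

For the second claim, fix disjoint \(k\)-sets \(Z_0,Z_1\subseteq[n]\).
Set \(F(S)=0\) if \(Z_1\not\subseteq S\), set \(F(S)=1\) if \(Z_1\subseteq S\) and \(Z_0\not\subseteq S\), and set \(F(S)=|S|\bmod2\) otherwise.
In the first two cases, \(\emptyset\) and \(Z_1\) respectively are stable.
In the third, \(Z_{F(S)}\) is consistent, and adding \(k-1\) features cannot complete the other set.
At the full input, each feature outside \(Z_0\cup Z_1\) is a block.
\end{proof}

\section{Costs and Limits of Stability}
\label{sec:costs}

We now ask how large stable explanations must be (Q1), how much accuracy they cost (Q2), and how hard they are to find (Q3).

\subsection{(Q1) How Large Must a Stable Explanation Be?}

\begin{theorem}[Lower bounds]
\label{thm:lower}
For all sufficiently large integers \(t\) and \(M\), there are binary classifiers on the following numbers of features.
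\begin{enumerate}
\item On \(n=t^2M\) features, one with \(a\le63t\) for which every stable explanation of the full input has size at least \(\frac14t^2\log M\).
\item On \(n=M\) features, one that satisfies the hypothesis of Theorem~\ref{thm:dec} with \(k=15\) and \(r=32\), for which every stable explanation of the full input has size greater than \(\frac12\log n\).
\end{enumerate}
\end{theorem}

Thus the dependence on \(n\) in Theorems~\ref{thm:main} and~\ref{thm:dec} is optimal.
Taking \(M\ge t\) shows that the exponent \(5\) in Theorem~\ref{thm:main} cannot be lowered below \(2\).

\subsection{(Q2) What Does Stability Cost in Accuracy?}

Consider the global model and any distribution of labeled inputs.
Let \(\mathrm{Stable}(k)\) be the largest probability, over all classifiers and explanation methods, that the prediction is correct and comes with a stable explanation of size at most \(k\).
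Let \(\mathrm{List}(w)\) be the best accuracy of a rule list of width at most \(w\).
Nothing is assumed here about explanations of masked inputs.

\begin{proposition}
\label{prop:accuracy}
For every masking model and integer \(k\ge1\), some rule list of width at most \(5k^2\log(N+1)\) agrees with \(F\) at every set that has a stable explanation of size at most \(k\).
Consequently,
\[
\mathrm{List}(k)\le\mathrm{Stable}(k)\le\mathrm{List}\bigl(5k^2\log(nq+1)\bigr).
\]
\end{proposition}

\begin{proof}
Start with \(\Delta_1=\Delta\).
While \(\Delta_j\) is nonempty, apply Theorem~\ref{thm:elim} to \((\Delta_j,F)\) with \(c=k\).
This gives \(K_j\in\Delta_j\) and a common class \(y_j\), which is arbitrary if no set qualifies.
Let \(\Delta_{j+1}=\{T\in\Delta_j:K_j\not\subseteq T\}\).
This family is strictly smaller and closed under subsets, so the process ends, necessarily with an empty rule.

If rule \(j\) is the first to fire on \(S\), then \(K_j\subseteq S\in\Delta_j\).
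Stability at \(S\) depends only on subsets of \(S\), so it means the same in \(\Delta_j\) as in \(\Delta\).
Hence \(y_j=F(S)\) if \(S\) has a stable explanation of size at most \(k\).
This gives the upper bound.
The lower bound holds because the first rule to fire is stable.
\end{proof}

No method of smoothing or training can exceed this ceiling.
In this sense, choosing the highest-scoring small set of features is a universal architecture for stable explanations.

\subsection{(Q3) How Hard Is It to Find a Stable Explanation?}

We work in the local model with black-box access to \(F\).

\begin{theorem}[Computation]
\label{thm:compute}
Let \(k\ge1\) be a known integer with \(b\le k\).
\begin{enumerate}
\item An explanation is stable if and only if it is incrementally stable with radius \(k\).
So stability can be decided with \((n+1)^k\) evaluations.
\item A stable explanation of \([n]\) of size at most \(60k^5\log(n+1)\) can be found deterministically in time \((n+1)^{O(k^2)}\).
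If only evaluations are counted, \((n+1)^{2k}\) suffice.
\item Let \(k\le n/2\) and \(1\le w\le n/3\).
Any randomized algorithm that finds a stable explanation of \([n]\) of size at most \(w\), with probability at least \(2/3\), needs at least \(\frac13\bigl(\frac{n}{3wk}\bigr)^k\) evaluations in the worst case.
This holds even under the promise that \(C\le k\) and that \([n]\) has a stable explanation of size one.
\end{enumerate}
\end{theorem}

For fixed \(k\), certification therefore takes polynomial time, and the number of evaluations needed to find a stable explanation of logarithmic size is \(n^{\Theta(k)}\).

\section{Related Works}

Stability, its two relaxations, and MuS are due to~\cite{mus}, and soft stability is due to~\cite{soft}.
Explanations with probabilistic precision are studied in~\cite{blt}, certificates for monotone black boxes in~\cite{bklt}, and explanations obtained by formal verification in~\cite{bassan}.
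The hitting-set duality between sufficient and contrastive explanations at one input is standard~\cite{duality}, but it does not bound the size of a sufficient explanation by the number of disjoint contrastive ones.
Rule lists go back to~\cite{rivest}, and~\cite{rudin} argues for models that are interpretable by design.

The closest mathematical work is by Knop, Lovett, McGuire, and Yuan~\cite{klmy}.
For binary \(F\) on \(2^{[n]}\), after complementing the input bits, our \(b\), \(a\), and \(C\) are their monotone block sensitivity, fractional hitting set complexity, and hitting set complexity.
They prove \(a=O(b^2)\) and \(C=O(b^2\log\mathrm{spar})\), where \(\mathrm{spar}\) counts the monomials of the representing polynomial.
They also note that \(\mathrm{spar}\) can be exponential in \(n\) when \(b=2\).
Theorem~\ref{thm:main} replaces \(\log\mathrm{spar}\) by \(\log n\), at the price of a higher power of \(b\).
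Byramji, Jha, Kayal, and Mittal~\cite{bjkm} show that \(s=C\) for monotone and for symmetric functions, and~\cite{andfunctions} gives recent uses of monotone block sensitivity in communication complexity.
We know of no earlier bound on \(C\) that is polynomial in \(b\) and \(\log n\) for general functions.

Several ingredients have classical sources.
Maximal families of disjoint blocks come from~\cite{nisan}, and the halving argument from~\cite{yannakakis}.
The incompatibility of stable explanations of different classes is the no-clash condition of machine teaching~\cite{noclash}.
Our radius-one bound is a one-sided counterpart of the exponential bound of~\cite{kk}.
It uses stability under random deletion, which appears in~\cite{gnstw} together with the majority rule used for Theorem~\ref{thm:compute}.
Theorem~\ref{thm:lower} composes a variant of the coding construction of~\cite{gss} with the tournaments of~\cite{erdos}.

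\section{Conclusion}

Up to a polynomial and one logarithmic factor, a classifier has concise stable explanations at all maskings exactly when it is robust to light masking at all of them, and exactly when it is a rule list with short rules.
Many disjoint counterfactual deletions at some masking are the only obstruction.

Two questions remain open.
The best exponent in Theorem~\ref{thm:main} lies between \(2\) and \(5\).
At decremental radius one, our bound is exponential in \(k\).
A polynomial bound would follow from \(b\le s^{O(1)}\), which we have not proved.
That inequality would contain Huang's sensitivity theorem~\cite{huang}, since any input of a Boolean function can be relabeled as the full input.

\appendix

\section{Proofs and Extensions}
\label{app:proofs}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Theorem~\ref{thm:elim}}

\begin{proof}
For \(K\in\Delta\), call a set \(A\) \emph{live at \(K\)} if \(|A|\le c\), \(K\cup A\in\Delta\), and \(A\) is stable at \(K\cup A\).
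Two facts follow from closure under subsets.
First, a set that is live at some \(K'\supseteq K\) is live at \(K\).
Second, if \(T\in\Delta\) contains \(K\) and has a stable explanation \(A\) of size at most \(c\), then \(A\) is live at \(K\) and \(F(T)=F(A)\).

A \emph{conflict at \(K\)} is an unordered pair of live sets \(A,A'\) with \(F(A)\neq F(A')\).
By the second fact, it suffices to find a small \(K\) with no conflicts.

Suppose that there are \(P\ge1\) conflicts at \(K\).
For live sets \(A\) and \(A'\), write \(A\to A'\) if \(A'\) is not live at \(K\cup A\).
Every conflict satisfies \(A\to A'\) or \(A'\to A\).
Otherwise both sets would be stable at \(K\cup A\cup A'\in\Delta\), which would give
\[
F(A)=F(K\cup A\cup A')=F(A').
\]

Let \(d(A)\) be the number of conflicts that contain \(A\), and let \(D_y\) be the sum of \(d(A)\) over live sets of class \(y\).
Then \(\sum_yD_y=2P\).
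Also \(D_y\le P\), since a conflict has at most one member of class \(y\).
Therefore
\[
\sum_A d(A)\sum_{A':\,A\to A'}d(A')
\;\ge\sum_{\text{conflicts }\{A,A'\}}d(A)\,d(A')
=\frac12\sum_yD_y(2P-D_y)\;\ge\;P^2.
\]
Since \(\sum_Ad(A)=2P\), some live \(A\) has \(\sum_{A':A\to A'}d(A')\ge P/2\).
This sum counts each conflict at most twice.
Replacing \(K\) by \(K\cup A\in\Delta\) thus removes at least \(P/4\) conflicts, and by the first fact it creates none.

Start from \(K=\emptyset\) and repeat this step until no conflict remains.
There are at most \((N+1)^c\) sets of size at most \(c\), so initially \(P\le\frac12(N+1)^{2c}\).
If \(t\ge1\) steps are taken, a conflict remained before the last one, so
\[
(3/4)^{t-1}\cdot\tfrac12(N+1)^{2c}\ge1.
\]
Hence \(t\le 2c\log(N+1)/\log(4/3)\le5c\log(N+1)\).
Each step adds at most \(c\) features.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

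\begin{proof}
\emph{Step 1: the elementary inequalities.}
Since \(F\) is nonconstant, its value changes along some chain of single deletions that ends at \(\emptyset\).
So \(1\le s\le b\) and \(a\ge1\).
The indicator of a stable explanation is a sound score vector, so \(a\le C\).
The first rule to fire is stable, so \(C\le W\).

If \(w\) is sound at \(S\) with mass at most \(a\), and \(R\) has drop rate \(p\), then Markov's inequality gives
\[
\Pr[F(S\setminus R)\neq F(S)]\le\Pr\Bigl[\sum_{i\in R}w_i\ge1\Bigr]\le pa.
\]
So every \(p<1/(2a)\) is tolerated, and \(\mu\le a\).

Now let \(1/(2b)\le p\le1/2\), and take \(b\) disjoint blocks at some \(S\).
Toss a fair coin.
On heads, let \(R\) be one of these blocks, chosen uniformly.
On tails, put each element of the blocks into \(R\) with probability \(2p-1/b\), and each other element of \(S\) with probability \(2p\).
Every element is dropped with probability exactly \(p\), and the class changes on heads.
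So \(p\) is not tolerated, and \(b\le\mu\).

\medskip
\emph{Step 2: one round lowers all ranks but one.}
Fix \(c=s(b+1)\).
Call a masking model \emph{admissible} if it has at most \(N\) features and each of its sets has at most \(s\) one-element blocks and at most \(b\) disjoint blocks.
Proposition~\ref{prop:thin} applies to every admissible model with this value of \(s\).
For an admissible model \((\Gamma,G)\) and \(K\in\Gamma\), define the \emph{link} at \(K\) by
\[
\Gamma_K=\{T:T\cap K=\emptyset,\ T\cup K\in\Gamma\},
\qquad G_K(T)=G(T\cup K).
\]
The blocks of \(G_K\) at \(T\) are the blocks of \(G\) at \(T\cup K\) that avoid \(K\).
So the link is admissible.

For a class \(y\) in the range of \(G\), let \(\rho_y(G)\in\{0,\dots,b\}\) be the largest number of disjoint blocks at a set of class \(y\).
For every \(y\) in the range of \(G_K\) we have \(\rho_y(G_K)\le\rho_y(G)\).
We claim that if \(K\) comes from applying Theorem~\ref{thm:elim} to \((\Gamma,G)\) and \(c\), then equality holds for at most one class.

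Suppose that \(\rho_y(G_K)=\rho_y(G)=r\).
Then some \(S\in\Gamma\) of class \(y\) contains \(K\) and has disjoint blocks \(B_1,\dots,B_r\) that avoid \(K\).
Apply Proposition~\ref{prop:thin} in \((\Gamma,G)\).
Only elements of these blocks are deleted, so the resulting set \(S'\) still contains \(K\).
It has class \(y\), and it has \(r\) disjoint blocks whose union \(A\) has size at most \(s(r+1)\le c\).

A block of \(G\) at \(S'\) that avoided \(A\) would give \(r+1\) disjoint blocks at a set of class \(y\), contrary to \(\rho_y(G)=r\).
So \(A\) is a stable explanation of \(S'\) in \((\Gamma,G)\).
This includes the case \(r=0\), where \(A=\emptyset\).
By the choice of \(K\), only one class can have such a set \(S'\), which proves the claim.

\medskip
\emph{Step 3: after \(2b+1\) rounds, one class remains.}
Starting from an admissible model \((\Gamma,G)\), perform \(2b+1\) rounds of Step 2, passing to the link after each.
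Suppose that two classes occur in the last link.
Then both occur throughout, and the sum of their ranks falls by at least one in every round.
This is impossible, since the sum starts at no more than \(2b\) and stays nonnegative.

The last link is the link at the union \(K^\star\) of the sets chosen in the rounds.
Thus \(K^\star\in\Gamma\), the map \(G\) is constant on \(\{T\in\Gamma:T\supseteq K^\star\}\), and
\[
|K^\star|\le(2b+1)\cdot5s^2(b+1)^2\log(N+1)\le60\,s^2b^3\log(N+1).
\]

\medskip
\emph{Step 4: the rule list.}
Let \(\Delta_1=\Delta\).
While \(\Delta_j\) is nonempty, apply Step 3 to \((\Delta_j,F)\) to obtain \(K_j\in\Delta_j\).
Append the rule \((K_j,F(K_j))\) and set \(\Delta_{j+1}=\{T\in\Delta_j:K_j\not\subseteq T\}\).
This family is closed under subsets, so if it is nonempty it gives an admissible model.
It is strictly smaller than \(\Delta_j\), and it is empty exactly when \(K_j=\emptyset\).
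So the process ends with a rule list.
If rule \(j\) is the first to fire on \(S\in\Delta\), then \(K_j\subseteq S\in\Delta_j\), and Step 3 gives \(F(S)=F(K_j)\).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dec}}

\begin{proof}
We may assume that \(F\) is nonconstant.
An explanation that is decrementally stable with radius \(r\) meets every block of size at most \(r\).
So each set has at most \(k\) disjoint blocks of size at most \(r\), and in particular \(s\le k\).
By Proposition~\ref{prop:thin}, some \(S\in\Delta\) has disjoint blocks \(B_1,\dots,B_b\) with
\begin{equation}
\label{eq:total}
\sum_{j=1}^b|B_j|\le s(b+1).
\end{equation}

\emph{Radius \(r\ge k\).}
Suppose that \(b\ge k\).
At least \(b-k\) of the blocks have more than \(r\) elements, and the others are nonempty.
Then~\eqref{eq:total} gives \((b-k)(r+1)+k\le k(b+1)\), that is,
\[
b\le\frac{k(r+1)}{r+1-k}.
\]
This bound also holds when \(b<k\).
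It gives \(b\le2k\) when \(r\ge2k\), and \(b\le k(k+1)\le2k^2\) when \(r\ge k\).

\medskip
\emph{Radius \(r\ge1\).}
Shrink each \(B_j\) to an inclusion-minimal block, which preserves~\eqref{eq:total}, and choose \(e_j\in B_j\).
For \(Z\subseteq S\setminus B_j\), define
\[
H_j(Z)=\bigl(F(Z),\,F(Z\cup\{e_j\})\bigr).
\]
By minimality, the two entries of \(H_j(S\setminus B_j)\) differ.

At any \(Z\), at most \(2s\) single deletions change \(H_j\).
Start from \(S\setminus B_j\) and delete its elements at independent exponential times of rate one.
The value of \(H_j\) then changes at rate at most \(2s\), so it is unchanged up to time \(\ln2\) with probability at least \(4^{-s}\).
At that time, the surviving set is a uniform subset of \(S\setminus B_j\).

Now let \(T\) be a uniform subset of \(S\).
With probability \(2^{-|B_j|}\) we have \(T\cap B_j=\{e_j\}\).
Independently, \(H_j(T\setminus B_j)=H_j(S\setminus B_j)\) with probability at least \(4^{-s}\).
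When both events occur, \(\{e_j\}\) is a block at \(T\).
The \(e_j\) are distinct, so counting one-element blocks in expectation gives
\[
s\ge4^{-s}\sum_{j=1}^b2^{-|B_j|}\ge4^{-s}\,b\,2^{-(s+1)}.
\]
The last step uses convexity and the bound \(s(b+1)/b\le s+1\) on the average block size.
Hence \(b\le2s\,8^s\le2k\,8^k\).

Substituting \(s\le k\) and the three bounds on \(b\) into Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The basic classifier.}
Let \(\ell=\lfloor\frac12\log M\rfloor\).
Take a tournament on \(M\) vertices in which, for every set of at most \(\ell\) vertices, some other vertex beats them all~\cite{erdos}.
One exists for large \(M\), because a random tournament fails with probability at most \(M^\ell(1-2^{-\ell})^{M-\ell}<1\).
For a vertex set \(T\), let \(u(T)=1\) if \(T\) has a \emph{winner}, meaning a vertex of \(T\) that beats the rest of \(T\), and let \(u(T)=0\) otherwise.
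The full set has no winner.
Every set of at most \(\ell\) vertices lies in a set with a winner, so a stable explanation of the full set has size greater than \(\frac12\log M\).

We show that \(u\) has sound scores of mass at most \(3\) at every \(T\).
The empty set has no blocks.
If \(T\) has a winner, give it score \(1\).
Otherwise, each \(v\in T\) has a nonempty set \(I(v)\subseteq T\) of vertices that beat it, and every block contains some \(I(v)\).
Choose \(\sigma(v)\in I(v)\).
The minimax theorem, applied to the skew-symmetric payoff matrix of the tournament on \(T\), gives a probability distribution \(\pi\) on \(T\) with
\[
\pi(I(v))\ge\pi\bigl(T\setminus(I(v)\cup\{v\})\bigr)\qquad\text{for all }v\in T.
\]
Equivalently, \(2\pi(I(v))+\pi(v)\ge1\).
The scores \(2\pi+\sum_v\pi(v)\mathbf{1}_{\{\sigma(v)\}}\) therefore give every \(I(v)\) total score at least \(1\), and their mass is \(3\).
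In particular, \(u\) has \(s\le3\).

\medskip
\emph{Part 2.}
We use \(u\) itself.
A winner is a stable explanation, so consider a set \(T\) with no winner.
Let \(L=\{v\in T:|I(v)|\le32\}\).
Counting edges inside \(L\) gives \(|L|\le65\).
Repeatedly select a vertex of \(L\) that beats at least half of the other remaining vertices, and discard it together with those it beats.
The number of remaining vertices is successively at most \(32,15,7,3,1,0\), so at most six are selected.

Let \(K_0\) consist of each selected \(v\) together with \(\sigma(v)\).
Then \(|K_0|\le12\), and \(K_0\) meets \(I(v)\) for all \(v\in L\).
So it meets every block of size at most \(32\).
Proposition~\ref{prop:thin}, with \(V=T\setminus K_0\) and the single set \(D_1=\emptyset\), extends \(K_0\) by at most three vertices to a consistent explanation.
This explanation is decrementally stable with radius \(32\).

\medskip
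\emph{Part 1.}
By the Gilbert--Varshamov bound~\cite{codes}, for large \(t\) there is a linear code in \(\mathbb{F}_2^t\) of dimension greater than \(t/2\) and minimum distance at least \(t/10\).
For a \(t\times t\) bit matrix \(z\), let \(H(z)=1\) if some row is a nonzero codeword, and \(H(z)=0\) otherwise.
Give each entry its own copy of the tournament, and let \(F\) be \(H\) applied to the \(t^2\) values of \(u\).

For each \(z\), we assign weights of total at most \(21t\) to the entries, so that any change in the value of \(H\) alters entries of total weight at least \(1\).
If \(H(z)=1\), put weight \(1\) on each entry of one row that is a nonzero codeword.
If \(H(z)=0\), put weight \(20/t\) on every entry.
This handles codewords at distance at least \(t/20\) from a row.
Each row has at most one nonzero codeword at smaller distance, and if it has one, add weight \(1\) on an entry where they differ.
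Multiplying these weights by the sound scores within each copy gives sound scores for \(F\).
Hence \(a\le63t\).

The full input gives \(z=0\) and has class \(0\).
Let \(K\) be stable there, and call an entry \emph{heavy} if \(K\) contains more than \(\ell\) vertices of its copy.
Suppose that some row has at most \(t/2\) heavy entries.
By the dimension bound, a nonzero codeword vanishes on them.
In each copy in the support of this codeword, keep only the vertices of \(K\) and one vertex that beats them all.
Keep all other copies whole.
The resulting set contains \(K\) and has class \(1\), a contradiction.
So every row has more than \(t/2\) heavy entries, and \(|K|\ge t\cdot\frac t2\cdot\frac12\log M\).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:compute}}

\begin{proof}
\emph{Part 1.}
Suppose that \(K\subseteq T\subseteq S\) and \(F(T)\neq F(K)\).
Proposition~\ref{prop:thin}, applied at \(T\) with \(V=T\setminus K\) and \(D_1=\emptyset\), gives \(K\subseteq T'\subseteq T\) with \(F(T')=F(T)\) and \(|T'\setminus K|\le s\le k\).
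So any failure of stability appears within radius \(k\).
The converse is immediate.

\medskip
\emph{Part 2.}
Run Step 3 of the proof of Theorem~\ref{thm:main} with \(k\) as the upper bound for both \(s\) and \(b\).
This consists of \(2k+1\) runs of the greedy procedure of Theorem~\ref{thm:elim} with \(c=k(k+1)\).
The ranks are used only in the analysis.
The output \(K^\star\) is stable at \([n]\), because \(F\) is constant on its supersets.

A greedy step lists the live sets among at most \((n+1)^c\) candidates and adds the one that leaves the fewest conflicts.
By Part 1, applied in the current link, each test for liveness takes at most \((n+1)^k\) evaluations.
The total time is \((n+1)^{O(k^2)}\).

If \(|T|\ge2k+1\), then \(F(T)\) is the strict majority value among the \(F(T\setminus\{i\})\) with \(i\in T\), as in~\cite{gnstw}.
So the values on the at most \((n+1)^{2k}\) sets of size at most \(2k\) determine \(F\).

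\medskip
\emph{Part 3.}
Let \(\beta=\lfloor n/(3w)\rfloor\ge1\).
Choose disjoint sets \(A,B\subseteq[n]\) of sizes \(k\) and \(\beta\) uniformly at random, and let
\[
F(T)=\mathbb{I}[A\subseteq T\text{ and }T\cap B=\emptyset].
\]
If \(T\) meets \(B\), then any one element of \(T\cap B\) is stable at \(T\).
Otherwise \(A\) or \(\emptyset\) is stable, according to whether \(A\subseteq T\).
So the promise holds.
Since \(B\) is a block at \([n]\), a correct output must meet \(B\).

Fix the random bits of an algorithm that makes at most \(Q\) evaluations, and consider the run in which every answer is \(0\).
A fixed query has \(F(T)=1\) with probability at most \(1/\binom{k+\beta}{k}\), because given \(A\cup B\), at most one choice of \(A\) works.
Unless this happens for some query, the true run is the same as this one.
A fixed output of size at most \(w\) meets \(B\) with probability at most \(w\beta/n\le1/3\).
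The success probability is therefore at most \(Q/\binom{k+\beta}{k}+1/3\).
Averaging over the random bits gives
\[
Q\ge\frac13\binom{k+\beta}{k}\ge\frac13\Bigl(\frac{k+\beta}{k}\Bigr)^k\ge\frac13\Bigl(\frac{n}{3wk}\Bigr)^k.\qedhere
\]
\end{proof}

\subsection{Two Extensions}

\paragraph{Completing a given attribution.}
Let \(K_0\) be any selection of features of \(x\), such as the top features under SHAP.
Suppose that each masking that contains \(K_0\) has at most \(k\) disjoint blocks that avoid \(K_0\).
Apply Theorem~\ref{thm:main} to the link of the local model at \(K_0\).
It follows that adding at most \(60k^5\log(n+1)\) features to \(K_0\) makes it stable at \(x\).
Nothing is required of maskings that hide part of \(K_0\).

\paragraph{Classifiers that are robust only on some inputs.}
In the global model, consider the inputs all of whose maskings have at most \(k\) disjoint blocks.
They form a nonempty family closed under subsets, so Theorem~\ref{thm:main} applies to it.
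Hence every classifier can be replaced by a rule list of width at most \(60k^5\log(nq+1)\) that agrees with it on all such inputs.
The replacement has stable explanations of that size at every input.

\end{document}
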